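# Reversibility of logic programs: the cost of parsing and printing with one program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how efficiently one definite clause program can both parse and print the sentences of a context-free grammar. Programs run under the Prolog selection rule, without pruning, delays, tabling or built-ins, and derivation trees are terms with one function symbol per rule. We answer the question for every unambiguous grammar. If only the first answer is needed, the optimal number of resolution steps is either polynomial or $n^{\Theta(\log n)}$. If the whole search space is explored, it is either polynomial or, up to rescaling and a quasi-polynomial, half-exponential. Structural conditions on the grammar determine which case holds. The lower bounds are unconditional and apply to every program that meets a weak approximate specification. Prefix, postfix and infix notation for arithmetic expressions fall into three different classes. With a single pruning decision, all the costs become polynomial.

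## 1. Introduction

The purpose of this paper is to find out, for a basic family of specifications, when they can be met efficiently by logic alone and when control has to be added.

Drabent [2016] presents methods for proving a definite program correct and complete w.r.t. an approximate specification. One proof serves all uses of a program. For instance, it shows both that APPEND concatenates lists and that it splits them. A semi-complete program gives all the required answers to any query with a finite SLD-tree.

It remains to make the trees of the intended queries finite and small. A programmer may look for a better logic program, or may add control. In the SAT solver discussed by Drabent, a `nonvar` test prunes one of two redundant clauses. The proof methods can justify either choice, but they cannot tell whether a better logic program exists. That is a question about all the programs meeting a specification.

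We answer it for context-free grammars. A grammar relates derivation trees to sentences. Written as a logic program, it should both parse (compute the tree of a sentence) and print (compute the sentence of a tree). Reversibility is a standard argument for logic programming, yet the obvious programs often loop or take exponential time in one direction.

We show that the unambiguous grammars form three classes. The table gives the cost of the best definite program under the Prolog selection rule, in the worse of the two directions, for sentences of length $n$.

| class | example | first answer | all answers |
|---|---|---|---|
| I | prefix notation | polynomial | polynomial |
| II | postfix notation | polynomial | half-exponential |
| III | infix notation | $n^{\Theta(\log n)}$ | half-exponential |

A function $h$ is half-exponential if $h(h(n))=2^n$. The half-exponential lower bound holds, up to constants, for infinitely many $n$. The upper bound is polynomial in $h(O(n))$ in class II and quasi-polynomial in it in class III. Theorem 3.4 gives the exact statements.

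In particular, no pure Prolog program parses and prints fully parenthesized arithmetic expressions in polynomial time, even if it stops at the first answer. Each direction alone takes polynomial time.

**Preliminaries.** We follow the notation of [Apt 1997]. A *program* is a finite sequence of definite clauses, $|P|$ is the number of its clauses, and $\mathcal M_P$ is its least Herbrand model. An LD-tree is an SLD-tree under the Prolog selection rule, with children ordered by the order of clauses. Cost is measured in nodes of LD-trees, so unification has unit cost. Words are identified with lists of constants, and numbers in programs with numerals $s^i(0)$.

We use a standard fact [Tärnlund 1977; Dantsin et al. 2001]: a deterministic Turing machine can be simulated step by step by a program in which at most one clause applies to each selected atom. Thus a polynomial time function can be computed with LD-trees of polynomial size.

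**Organization of the paper.** Section 2 introduces the specification and the cost measures. Section 3 states the classification. Sections 4 and 5 deal with lower and upper bounds, and Section 6 with pruning. Sections 7–9 contain related work, remarks and conclusions. The longest proof is in the Appendix.

## 2. Reversible programs

Throughout, $G$ is an unambiguous context-free grammar with start symbol $A_0$. We assume that each nonterminal occurs in the derivation of some sentence. Empty rules, unit rules and left recursion are allowed.

Terminals are constants other than $[\,]$. Each rule $r$ has its own function symbol, also written $r$, which is not the list constructor. Its arity is the number of nonterminal occurrences on the right-hand side of the rule.

An *$A$-tree* is a term $r(t_1,\dots,t_k)$, where $r$ is a rule for $A$ with nonterminals $B_1,\dots,B_k$ on the right and each $t_i$ is a $B_i$-tree. Its yield is denoted by $yd(t)$, and its *size* is its number of nodes. By our assumptions, distinct $A$-trees have distinct yields.

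We specify a predicate $p$ in the way APPEND is specified in [Drabent 2016]:

$$S_{compl}=\{\,p(t,yd(t))\mid t\text{ is an }A_0\text{-tree}\,\}.$$

The set $S_{corr}$ contains all the ground atoms for other predicates. It contains a ground atom $p(t,w)$ if this atom is in $S_{compl}$, or if $t$ is not an $A_0$-tree and $w$ is not a sentence.

**Definition 2.1.** A program $P$ **implements** $G$ if $S_{compl}\subseteq\mathcal M_P\subseteq S_{corr}$.

So the program may use any auxiliary predicates and data structures, and may do anything when neither argument is well formed.

For $p(t,w)\in S_{compl}$ we call $p(T,w)$ its *parsing query* and $p(t,W)$ its *printing query*. If $P$ implements $G$, then each of them has exactly one answer, namely $p(t,w)$, possibly computed several times.

**Definition 2.2.** Consider the atoms $p(t,w)\in S_{compl}$ with $|w|\le n$.

- $parse_P(n)$ is the largest number of nodes in the LD-tree of one of their parsing queries. $print_P(n)$ is the same for printing queries.
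- $all_P(n)=\max(parse_P(n),print_P(n))$.
- $first_P(n)$ is the largest number of nodes that Prolog's depth-first search visits until its first success, over the queries of both kinds.

These values may be infinite.

**Example 2.3.** Consider left-associative sums, $E\to E+a\mid E-a\mid a$. The grammar translates into the following program.

```
p(T,W) :- e(T,W,[]).
e(a,[a|V],V).
e(plus(T),U,V)  :- e(T,U,[+,a|V]).
e(minus(T),U,V) :- e(T,U,[-,a|V]).
```

It prints in linear time, but its parsing queries have infinite LD-trees. A program that reads the list from the left, with an accumulator, has the opposite defect. Bounding the recursion depth above by the length of the list makes both trees finite. But then the parser guesses all the operators before it sees any of them. We will see that no program avoids all these defects.

## 3. Classification of grammars

A *step* $(r,i)$ leads from $A$ to $B$ if $r$ is a rule for $A$ and $B$ is the $i$-th nonterminal on its right-hand side. A *path* is a sequence of consecutive steps. The empty path *occurs* in every term. A path $(r,i)\pi$ occurs in a term $r(\tau_1,\dots,\tau_k)$ if $\pi$ occurs in $\tau_i$.

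Let $\pi$ be a path from $A$ to $B$. Take an $A$-tree in which $\pi$ occurs, and replace the subtree at the end of $\pi$ by a hole $\square$. The result is a *context* from $A$ to $B$ along $\pi$. The subtrees hanging off $\pi$ are its *side trees*. The words before and after the hole are its *left yield* and *right yield*. We write $c[t]$ for filling the hole and $cd$ for composing contexts.

**Definition 3.1.** A **left fork** at $A$ is a pair of contexts from $A$ to $A$, along distinct paths of equal length, with the same left yield. A **right fork** is defined in the same way with right yields.

Informally, a left fork is a choice, repeatable at will, that cannot be resolved by the text to its left.

Two nonterminals are in the same *component* if there are paths between them in both directions. A fork at one nonterminal gives a fork at every other member of its component, by composing with contexts there and back. A component is **branching** if some rule for one of its members has two occurrences of its members on the right-hand side.

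**Definition 3.2.** The grammar $G$ is in **class I** if it has no left fork. It is in **class III** if some branching component has both a left fork and a right fork. Otherwise it is in **class II**.

**Example 3.3.** Prefix notation, $E\to{+}EE\mid{*}EE\mid a$, is in class I, because the left yield of a context determines its path.

Postfix notation, $E\to EE{+}\mid EE{*}\mid a$, has the left fork $\square\,a\,{+}$, $\square\,a\,{*}$. Being the mirror image of prefix notation, it has no right fork. So it is in class II. The grammar of Example 2.3 is also in class II, as it is not branching.

Infix notation, $E\to(E+E)\mid(E*E)\mid a$, is in class III. It has the left fork $(\square+a)$, $(\square*a)$ and the right fork $(a+\square)$, $(a*\square)$.

The textbook grammar $E\to E+T\mid T$, $T\to T*F\mid F$, $F\to(E)\mid a$ is in class III too. It has the left fork $(\square+a)$, $(\square)+a$ and the right fork $a+(\square)$, $(\square)$.

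We fix a half-exponential function on the integers $n\ge2$. Let $h(2)=3$. For $n\geq3$, let $h(n)=2^k$ if $n=h(k)$ for some $k<n$, and $h(n)=h(n-1)+1$ otherwise.

By induction, $h$ is strictly increasing. Indeed, $h(k)-h(k-1)\le2^{k-1}$, so counting up from $h(h(k-1))=2^{k-1}$ does not reach $2^k$ before the argument reaches $h(k)$. Hence $h(n)>n$ and $h(h(n))=2^n$. The value $h(n)$ is computable in time polynomial in $n$.

**Theorem 3.4 (Classification).** *Let $G$ be an unambiguous grammar as in Section 2, and let $P$ range over the programs implementing $G$.*

1. *In class I, some $P$ has $all_P(n)\le n^{O(1)}$.*
2. *In classes II and III, for every $P$ there is a constant $b$ such that $all_P(n)>h(\lfloor n/b\rfloor)/b$ for infinitely many $n$. Some $P$ has $all_P(n)\le H^{O(1)}$ in class II, and $all_P(n)\le H^{O(\log H)}$ in class III, where $H=h(O(n))$.*
3. *In classes I and II, some $P$ has $first_P(n)\le n^{O(1)}$.*
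4. *In class III, there is an $\varepsilon>0$ such that every $P$ has $first_P(n)\ge n^{\varepsilon\log n}$ for all large $n$. Some $P$ has $first_P(n)\le n^{O(\log n)}$.*

Before proving the theorem we note two consequences of unambiguity.

**Lemma 3.5.** *There is an integer $\gamma\geq1$ such that every tree $t$ satisfies $size(t)\le\gamma(|yd(t)|+1)$ and $|yd(t)|\le\gamma\cdot size(t)$.*

*Proof.* The second inequality is obvious. No context $c$ from $A$ to $A$ along a nonempty path has both yields empty, as otherwise $t$ and $c[t]$ would have the same yield. So no nonterminal repeats along a sequence of nested nodes covering the same part of the word.

Hence trees with empty yield have bounded size. The nodes of $t$ cover at most $2|yd(t)|$ distinct nonempty intervals, and each is covered by boundedly many nodes. ∎

**Lemma 3.6.** *If there is a left fork at $A$, then there are contexts $c_0,c_1$ from $A$ to $A$ such that*

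(a) *their left yields are equal,*

(b) *their right yields are distinct and of equal length, and*

(c) *for $i=0,1$ and every $A$-tree $t$, the path of $c_i$ does not occur in $c_{1-i}[t]$.*

*The same holds with left and right exchanged.*

*Proof.* Let $c,d$ be the fork, and let $m$ exceed the heights of its side trees. Put $c_0=cdc^m$ and $c_1=dcc^m$. Then (a) holds, and the right yields have equal length.

Follow the path of $c_i$ in $c_{1-i}[t]$ to the first step at which the two paths differ. Either the rule symbol is wrong, or the path enters a side tree with at least $m$ steps to go. This proves (c). In particular $c_0[t]\ne c_1[t]$. So their yields differ, which gives (b). ∎

## 4. Lower bounds

### 4.1 One tree for all queries

Fix a program $P$, and let $\mathcal T$ be the LD-tree of the most general query $p(T,W)$. For a node $v$, let $p(\tau_v,\omega_v)$ be the root instantiated by the mgu's on the way to $v$. The term $\tau_v$ records what the program has assumed about the tree, and $\omega_v$ what it has assumed about the sentence.

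**Lemma 4.1.**

1. *For ground $w$, the LD-tree of $p(T,w)$ is, as an ordered tree, the subtree of $\mathcal T$ formed by the nodes $v$ such that $w$ is an instance of $\omega_v$. The same holds for $p(t,W)$ and $\tau_v$.*
2. *There is a constant $\kappa$, depending on $P$, such that $\omega_v$ has at most $\kappa d$ distinct non-variable subterms when $v$ has depth $d$.*

*Proof.* Identify a node with the sequence of clauses applied to reach it. This sequence determines which atoms are resolved with which clause heads, and so determines a system $E_v$ of equations. The node exists in $\mathcal T$ iff $E_v$ is solvable, and the composed substitution $\theta$ is then an mgu of $E_v$. For the query $p(T,w)$ the system is $E_v\cup\{W=w\}$. This gives (1).

Each non-variable subterm of $W\theta$ has the form $s\theta$ for a non-variable subterm $s$ of $E_v$. Otherwise, replacing it everywhere by a fresh variable would give a unifier that is not an instance of $\theta$. This gives (2). ∎

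**Lemma 4.2.** *Let $P$ implement $G$, and let $p(t,w)\in S_{compl}$. The queries $p(T,w)$ and $p(t,W)$ have the same nonempty set of success nodes in $\mathcal T$. At each such node $v$, every path occurring in $t$ occurs in $\tau_v$.*

*Proof.* The only answer to either query is $p(t,w)$. So for both queries the success nodes are the success nodes $v$ of $\mathcal T$ such that $p(t,w)$ is an instance of $p(\tau_v,\omega_v)$. Such a node exists by completeness.

The answer to $p(T,w)$ is ground, so every variable of $\tau_v$ occurs in $\omega_v$. Hence it stands for a terminal or a list. It cannot stand for a subterm of $t$ whose main symbol is a rule symbol of positive arity. ∎

### 4.2 All answers

The following trade-off explains where half-exponential growth comes from. To print a small tree quickly, a program must stop extending the list soon, unless it has seen that the tree is large. To see this, it must descend into the tree. When parsing, such a descent is a guess, and below a left fork the beginning of the list cannot confirm it.

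**Theorem 4.3 (Trade-off).** *If $G$ has a left fork and $P$ implements $G$, then there is a constant $c$ such that, for all $n\ge1$ with $print_P(cn)$ finite,*

$$parse_P\big(c\,(n+print_P(cn))\big)\ \ge\ 2^n/c .$$

*Proof.* Take $c_0,c_1$ at $A$ from Lemma 3.6, a context $e$ from $A_0$ to $A$, and an $A$-tree $t_0$. For $\beta\in\{0,1\}^n$ let $e_\beta=e\,c_{\beta_1}\cdots c_{\beta_n}$. For a large enough constant $c$, the yield of $e_\beta[t_0]$ has length at most $cn$. Put $q=print_P(cn)$.

Let $t_1=c_0^N[t_0]$, where $N$ is $\kappa q$ plus a constant, chosen so that $t_1$ is larger than every side tree of $e,c_0,c_1$. By Lemma 3.6(b), $|yd(t_1)|\ge N$. The sentences $w_\beta=yd(e_\beta[t_1])$ have length at most $c(n+q)$, if $c$ is large enough. By Lemma 3.6(a), they all have the same first $N$ letters.

Choose a successful branch of $\mathcal T$ for $p(e_\beta[t_1],w_\beta)$. Let $v^+_\beta$ be its first node $v$ such that the path of $e_\beta$ occurs in $\tau_v$. It exists by Lemma 4.2, and it is not the root. Let $v_\beta$ be its parent.

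The term $\tau_{v_\beta}$ has a variable on the path of $e_\beta$, and this variable stands for a term containing $t_1$. It occurs only once, because another occurrence would lie in a side tree. So $e_\beta[t_0]$ is also an instance of $\tau_{v_\beta}$.

By Lemma 4.1(1), $v_\beta$ is a node of the LD-tree of $p(e_\beta[t_0],W)$. Its depth is therefore less than $q$. By Lemma 4.1(2),

$$\omega_{v_\beta}=[z_1,\dots,z_j\,|\,Z]\quad\text{with } j<N,$$

where $Z$ is a variable. It is not among the $z_i$, since it stands for a nonempty list.

Hence every $w_{\beta'}$ is an instance of $\omega_{v_\beta}$. So all the nodes $v_\beta$ belong to the LD-tree of one parsing query, say $p(T,w_{0\cdots0})$.

Suppose $v^+_\beta=v^+_{\beta'}$. Then the path of $e_\beta$ occurs in $e_{\beta'}[t_1]$, so $\beta=\beta'$ by Lemma 3.6(c). A node has at most $|P|$ children, so there are at least $2^n/|P|$ distinct nodes $v_\beta$. ∎

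*Proof of the lower bound in Theorem 3.4(2).* Take an integer $b\geq2c$, and suppose that $all_P(n)\le h(\lfloor n/b\rfloor)/b$ for all large $n$. For large $n$ we get $print_P(cn)\le h(n)$, so $c(n+print_P(cn))\le b\,h(n)$. Then

$$2^n/c\ \le\ parse_P(b\,h(n))\ \le\ h(h(n))/b\ =\ 2^n/b,$$

a contradiction. ∎

### 4.3 The first answer

Theorem 4.3 relies on exploring the whole LD-tree of a printing query. A program that stops at its first success can instead try the lengths of the list in increasing order. In class III there is a second obstacle, which this does not remove.

**Theorem 4.4.** *If $G$ is in class III, there is an $\varepsilon>0$ such that every $P$ implementing $G$ has $first_P(n)\ge n^{\varepsilon\log n}$ for all large $n$.*

The proof is in the Appendix. Its idea is as follows. Consider a balanced tree with $k$ levels of branching, and the moment at which the program first reaches its bottom. The program has then passed $k$ long chains of forks.

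To parse efficiently, it must have compared each chain with the sentence on both sides. So it has committed itself to $k$ distances in the sentence. These distances depend on subtrees it has not yet seen. When printing, it therefore has to try their possible values, and for $k=\Theta(\log n)$ there are $n^{\Omega(\log n)}$ of them.

## 5. Upper bounds

We first construct programs for the case where the length of the list is known. Then we deal with finding the length. All these programs define $p$ exactly as in $S_{compl}$.

The clauses mirror the rules of $G$. Their correctness follows by checking each clause [Clark 1979], and their completeness by induction on trees. So we concentrate on the guards and on the cost. We use `=`, list concatenation `app` and linear list reversal `rev`, with their usual definitions by definite clauses.

### 5.1 Lists of known length

**Definition 5.1.** Let $a$ be a predicate associated with a nonterminal $A$. An **$n$-sized query** is either

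- $a(T,w)$, where $w$ is a word with $|w|\le n$, or
- $a(t,[Z_1,\dots,Z_k])$, where $t$ is an $A$-tree of size at most $n$, $k\le n$, and the $Z_i$ are distinct variables.

The predicate is an **$f$-procedure** for $A$ if it defines exactly the pairs $(t,yd(t))$ for $A$-trees $t$, and the LD-tree of each $n$-sized query has at most $f(n)$ nodes and at most one success.

We take $f$ to be nondecreasing. For a set $\mathcal N$ of nonterminals, call a nonterminal *external* if it is not in $\mathcal N$ but occurs in a rule for a member of $\mathcal N$.

**Lemma 5.2 (Top-down procedures).** *Assume that all nonterminals external to $\mathcal N$ have polynomial procedures. If no member of $\mathcal N$ has a left fork, or no member has a right fork, then all members of $\mathcal N$ have polynomial procedures.*

*Proof.* Assume first that there are no left forks. For each $A\in\mathcal N$ and each rule $r\colon A\to X_1\cdots X_m$, take the clauses

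$$
\begin{array}{l}
a(T,W)\leftarrow a'(T,W,V,\langle\gamma,W\rangle),\ V=[\,].\\
a'(r(T_1,\dots,T_k),V_0,V_m,F)\leftarrow tick(F,F'),\ G_1,\dots,G_m.\\[1mm]
tick(\langle s(C),L\rangle,\langle C,L\rangle).\\
tick(\langle 0,[\_|L]\rangle,\langle\gamma-1,L\rangle).
\end{array}
$$

If $X_i$ is a terminal, then $G_i$ is $V_{i-1}=[X_i|V_i]$. If $X_i$ is the $j$-th nonterminal of the rule, say $B$, then $G_i$ is

- $b'(T_j,V_{i-1},V_i,F')$ when $B\in\mathcal N$,
- $app(W_j,V_i,V_{i-1}),\ b(T_j,W_j)$ when $B$ is external.

The guard $tick$ limits the recursion depth to $\gamma(|W|+1)$. By Lemma 3.5 it loses no answers. A successful derivation is determined by the tree it produces, so a sized query succeeds at most once.

Call a node a *checkpoint* if its selected atom is the first atom of an instance of some $G_i$. Below the root or a checkpoint there are polynomially many nodes before the next checkpoints, since the calls to external procedures are sized queries. So it suffices to count checkpoints.

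A checkpoint is determined by the following data:

- a path from $A$ within $\mathcal N$;
- the side trees to the left of this path;
- the current rule and the index $i$;
- the trees for the nonterminals among $X_1,\dots,X_{i-1}$.

If $t$ is given, these data are determined by a node of $t$ and by $i$. So there are $O(n)$ checkpoints.

Now let $w$ be given. Cut the path after its last visit to $A$, take one step, cut after the last visit to the nonterminal so reached, and so on. This splits it into at most $|\mathcal N|$ loops, possibly empty, separated by single steps.

As there are no left forks, the path of a loop is determined by its nonterminal, its length and its left yield. By unambiguity, the path and the left yield determine the left side trees. All the yields involved are factors of $w$. So the data are determined by $O(1)$ steps, $O(1)$ lengths bounded by $\gamma(n+1)$, and $O(1)$ positions in $w$. Thus there are polynomially many checkpoints.

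If there are no right forks, reverse $W$ by `rev` and use the same construction with the right-hand sides read backwards. Each $W_j$ is reversed again before the call to an external procedure. ∎

*Proof of Theorem 3.4(1).* Let $\mathcal N$ contain all the nonterminals, and let $p$ be the procedure for $A_0$ constructed above. Parsing queries are sized. For a printing query $p(t,W)$, at most one clause applies to each selected atom. So its LD-tree is a single branch of length $O(size(t))$. ∎

**Lemma 5.3 (Splitting procedures).**

1. *If $\mathcal N$ is a component that is not branching, and all its external nonterminals have polynomial procedures, then so have its members.*
2. *Every nonterminal has an $n^{O(\log n)}$-procedure.*

*Proof.* If $A$ has a tree $t_A$ with empty yield, include the fact $a(t_A,[\,])$. For a rule $r$ for $A$ with nonterminals $B_1,\dots,B_k$, use clauses of the form

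$$a(r(T_1,\dots,T_k),W)\leftarrow W=[\_|\_],\ split_r(W,W_1,\dots,W_k),\ \mathit{Test},\ \mathit{Calls}.$$

The predicate $split_r$ is built from `app` and `=`. It enumerates, once each, the polynomially many ways of dividing $W$ into the terminals of $r$ and the lists $W_i$. The sequence $\mathit{Calls}$ consists of the atoms $b_i(T_i,W_i)$. At most one of them is *designated*, and it is placed last. The others are *side calls*.

For (1), take one clause per rule, without a test. Designate the call to a member of $\mathcal N$, if there is one.

For (2), take one clause for each rule and each $j\in\{1,\dots,k\}$, and designate the $j$-th call. The test checks that $W_j$ is the first among the longest of the lists $W_i$. It compares list lengths and binds no list elements. A rule with $k=0$ has one clause, without test or calls.

Consider an $n$-sized query. Its side calls are $n$-sized. In (1) they are external. In (2) their lists are at most half as long as the list of the query. So we may assume inductively that they succeed at most once. Then the same holds for the query, as a successful derivation is determined by its tree.

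The *main calls* are the query itself and, recursively, the designated calls of clauses applied to main calls. When a main call to $B$ is selected, the side calls before it have succeeded. So it corresponds to a context from $A$ to $B$, and it is determined by this context.

If $t$ is given, there are at most $n$ such contexts. If $w$ is given, the left and right yields are a prefix and a suffix of $w$. Fix these two words and a $B$-tree $t_B$. By unambiguity, all the corresponding contexts $c$ give the same tree $c[t_B]$, which has $O(n)$ nodes. So there are $O(n^3)$ main calls.

Each main call gives rise to polynomially many side calls and other nodes. Hence the cost is at most $q(n)(1+M)$, where $q$ is a fixed polynomial and $M$ bounds the cost of a side call. This proves (1). In (2) the list can be halved only $O(\log n)$ times, and a query with the empty list has constant cost. ∎

**Corollary 5.4.** *The start symbol has an $f$-procedure $a_0$, where $f(n)=n^{O(\log n)}$. In classes I and II, $f$ can be taken to be a polynomial.*

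*Proof.* The first claim is Lemma 5.3(2). In classes I and II, each component is not branching, or has no left fork, or has no right fork. Apply Lemmas 5.3(1) and 5.2 to the components bottom-up. ∎

### 5.2 Lists of unknown length

*Proof of the upper bounds in Theorem 3.4(3) and (4).* Take the clauses

$$p(T,W)\leftarrow list(W),\ a_0(T,W).\qquad list([\,]).\qquad list([\_|L])\leftarrow list(L).$$

A parsing query leads to one sized query. A printing query tries the lengths $0,1,\dots,|yd(t)|$ in this order. By Lemma 3.5, each of the resulting queries is $O(n)$-sized. ∎

This program loops after printing its answer. To make it terminate, we let it extend the list only as long as it can expose more nodes of the tree. The rate of exposure is a parameter.

**Proposition 5.5.** *Let $g\colon\mathbb N\to\mathbb N$ be nondecreasing, unbounded and computable in time polynomial in its argument, with $g(N)\le N/\gamma$. Let $f$ be as in Corollary 5.4. Then some $P$ implementing $G$ satisfies*

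$$parse_P(n)\le2^{O(g(n))}\,n^{O(1)}f(n),\qquad print_P(n)\le N^{O(1)}f(N),$$

*where $N$ is the least number with $g(N)>\gamma(n+1)$.*

*Proof.* Let $d(I,D)$ compute $D=g(I+1)-g(I)$ deterministically in polynomial time. Take the following clauses, with the last one repeated for each rule symbol $r$.

$$
\begin{array}{l}
p(T,W)\leftarrow grow(W,0,[T]),\ a_0(T,W).\\
grow([\,],\_,\_).\\
grow([\_|W],I,Ts)\leftarrow d(I,D),\ open(D,Ts,Ts'),\ grow(W,s(I),Ts').\\
open(0,Ts,Ts).\\
open(s(D),[r(T_1,\dots,T_k)|Ts],Ts')\leftarrow open(D,[T_1,\dots,T_k|Ts],Ts').
\end{array}
$$

After passing $i$ cells of the list, $grow$ has exposed the first $g(i)$ nodes of $T$ in preorder. For a tree $t$, it thus succeeds exactly for the lists $W$ with $g(|W|)\le size(t)$. These include $yd(t)$, by Lemma 3.5. So $P$ implements $G$.

When parsing, $grow$ guesses at most $g(n)$ rule symbols. Each of the $2^{O(g(n))}$ sequences of guesses takes polynomially many nodes. It is followed by at most one call to $a_0$. This call is an instance of an $n$-sized query, so its LD-tree has at most $f(n)$ nodes.

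When printing, $open$ is deterministic and $size(t)\le\gamma(n+1)<g(N)$. So $grow$ produces only lists shorter than $N$, once each, and then fails. Each list gives an $N$-sized query. ∎

*Proof of the upper bounds in Theorem 3.4(2).* Let $g(N)$ be the minimum of $\lfloor N/\gamma\rfloor$ and the number of $k\ge2$ with $h(k)\le N$.

If $h(k)\le n$, then $2^k=h(h(k))\le h(n)$. So $2^{g(n)}\le h(n)$. Also, $g(h(cn))>\gamma(n+1)$ for a large enough constant $c$ and all $n\geq1$. Hence both bounds of Proposition 5.5 are at most $H^{O(1)}f(H)$, where $H=h(cn)$. ∎

Together with Section 4, this completes the proof of Theorem 3.4.

## 6. Pruning

The costs found above are due to using the same search tree in both directions. They disappear under the kind of pruning used in the SAT solver example of [Drabent 2016], where a test on instantiation selects one of two redundant clauses.

**Proposition 6.1.** *Every grammar $G$ as in Section 2 is implemented by a program in which $p$ is defined by*

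$$p(T,W)\leftarrow p_1(T,W).\qquad p(T,W)\leftarrow p_2(T,W).$$

*and which has the following properties. Removing either of these clauses leaves a program implementing $G$. Suppose only the first is used when $T$ is a variable, and only the second otherwise. Then the pruned LD-trees of parsing and printing queries have polynomial size and produce the required answers.*

*Proof.* Let $p_1$ check that $W$ is a word, and then simulate a deterministic polynomial time parser [Earley 1970] that outputs the rule symbols of the tree in preorder. A deterministic linear pass turns this list into a term.

Let $p_2$ be the usual definite clause grammar for $G$ with a tree argument. It is deterministic when the tree is given.

Both predicates define the relation of $S_{compl}$. Below its root, each pruned tree is an ordinary LD-tree for one of them. ∎

So outside class I, this pruning cannot be replaced by any reformulation of the logic without a superpolynomial loss in the size of the search trees. In class III the same holds for the time to the first answer.

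## 7. Related work

**Specifications and control.** Our specification follows [Drabent 2016]. That paper and [Drabent 2018] show how to verify a given logic program, and how to show that added control preserves its completeness. They follow the separation of logic from control proposed by Kowalski [1979]. We address the complementary question of what any program meeting a specification must cost.

**Reversible grammars.** Definite clause grammars are described in [Pereira and Warren 1980]. The closest earlier work on reversibility that we know is [Dymetman 1991]. It distinguishes a uniform implementation of parsing and generation from reversibility as a property of a grammar, and studies when both tasks are finitely enumerable. Its concern is computability rather than cost.

Practical systems compile a grammar into two programs [Dymetman and Isabelle 1988], or use chart-based deduction [Shieber 1988]. Kiselyov et al. [2008] construct pure programs for arithmetic that terminate in many modes. Rozplokhas and Boulytchev [2022] analyze the cost of given relational programs. We know of no published classification of grammars by the cost of the best reversible program.

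**Techniques.** Lemma 4.1 is a form of the lifting lemma; compare the resultants semantics of Gabbrielli et al. [1996]. It makes a program resemble a trie that has to serve partial-match queries [Rivest 1976].

Forks are analogous to the criteria for exponential ambiguity of Weber and Seidl [1991] and Wich [2000]. The counting of paths in Lemma 5.2 follows the corresponding polynomial bounds. Limiting recursion by the length of the input is a familiar treatment of left recursion; see e.g. [Frost and Hafiz 2006]. Handling the largest part last is a standard device. Stopping at the first completed path of a binary tree, as in the Appendix, goes back to the pebbling argument of Paterson and Hewitt [1970].

Half-exponential functions appear in circuit lower bounds [Miltersen et al. 1999]. A comparison of a pure and an impure language, for Lisp, is given by Pippenger [1997].

## 8. Remarks

**Approximate specifications.** The lower bounds assume only correctness w.r.t. the weak specification $S_{corr}$, while the upper bounds are attained by programs that define $p$ exactly. So for this problem the freedom left by an approximate specification does not change the classification.

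**Scope.** The lower bounds rest on Lemma 4.1, which says that all queries explore parts of one fixed tree. Delays, tabling and tests on instantiation are outside this setting.

The representation of trees also matters. A definite clause cannot reach the arguments of a term without naming its function symbol. If the sums of Example 2.3 were represented as $op(O,T)$, with the operator as an argument, their conversion would be as easy as reversing a list. Our results concern the usual representation, with one function symbol per rule.

**Future work.** In class III a quasi-polynomial gap remains between the two half-exponential bounds. It would also be interesting to classify ambiguous grammars, with cost measured against the number of answers, and to find the corresponding bounds for tabled resolution.

## 9. Conclusions

We have determined the cost of reversible parsing and printing by definite programs under the Prolog selection rule, for all unambiguous context-free grammars.

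Without left forks, the usual definite clause grammar with a depth guard is polynomial in both directions. With a left fork, no program has polynomial LD-trees in both directions, and the optimal cost is half-exponential in the sense of Theorem 3.4. The first answer can still be found in polynomial time, unless a branching component has forks on both sides. In that case it takes $n^{\Theta(\log n)}$ steps.

Thus for grammars as common as that of arithmetic expressions, efficient reversibility requires control beyond the order of clauses and atoms.

## Appendix. Proof of Theorem 4.4

Let $P$ implement a grammar $G$ of class III. For each large $k$ we define a number $n=2^{O(k)}$, where the constant depends only on $G$, and show that

$$first_P(n)\ \ge\ 2^{k^2-1}.$$

As $first_P$ is nondecreasing, the theorem follows. Put $C=first_P(n)$, and assume towards a contradiction that $C<2^{k^2-1}$.

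By Lemma 4.2, the two queries of an atom $p(t,w)\in S_{compl}$ with $|w|\le n$ have the same first success node in $\mathcal T$. We call the branch leading to it the *branch of the atom*.

**Lemma A.1.** *Let $s_1,\dots,s_l$ be such atoms, and let $v_1,\dots,v_l$ be distinct nodes with $v_i$ on the branch of $s_i$. Suppose that every $v_i$ is in the LD-tree of the parsing query of every $s_j$. Then $l\le C$. The same holds for printing queries.*

*Proof.* Let $v_j$ be the last of these nodes in the preorder of $\mathcal T$. The search for the query of $s_j$ visits all of them no later than its first success. ∎

### A.1 Samples

Choose $A$ in a branching component with both kinds of forks. Lemma 3.6 gives contexts $c_0,c_1$ at $A$ for a left fork, and $d_0,d_1$ at $A$ for a right fork.

A *unit* is a context $c_id_j$. Its left yield is a word $x_j$ depending only on $j$, and its right yield is a word $y_i$ depending only on $i$. The words $x_0,x_1$ are distinct and have a common length $\lambda\geq1$. The words $y_0,y_1$ are distinct and have a common length $\rho\geq1$.

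A *chain* of length $\ell$ is a composition of $\ell$ units, so it is given by $2\ell$ *bits*. In the yield of a tree containing it, the chain occupies $\ell$ adjacent *left windows* and $\ell$ adjacent *right windows*. These are intervals of $\lambda$ and $\rho$ positions, respectively. Each bit is displayed in exactly one window, and changing it changes nothing else in the yield.

Fix an $A$-tree $t_0$ and a context $e$ from $A_0$ to $A$. As the component is branching, there is an $A$-tree $D_0[\square,\square]$ with two holes for $A$-trees. Put $D_L=D_0[\square,t_0]$, $D_R=D_0[t_0,\square]$ and

$$D[X,Y]=D_0\big[D_L^{\lambda-1}[X],\ D_R^{\rho-1}[Y]\big].$$

In $D$, the text before the first hole has length divisible by $\lambda$. The text after the second hole has length divisible by $\rho$.

Let $L=2^k$. Let $F_0$ be a hole, and let $F_{i+1}$ be a chain of length $L$ applied to $D[F_i,F_i]$. Every copy of a chain has its own bits. The *frame* is $e[F_k]$, and its $2^k$ holes are called *slots*. There are $k$ frame chains above each slot. We denote the vector of all frame bits by $\varphi$.

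Let $\Delta$ be the least multiple of $\lambda\rho$ that is at least the number of terminals in the frame. Put

$$m=2^{k+1},\qquad\Lambda=\Delta\big((\lambda+\rho)2^km+1\big),\qquad K=4k^2.$$

Slot $i$ receives a *filler*: a chain of length $\Lambda+\Delta j_i$ applied to $t_0$, where $j_i\in\{1,\dots,m\}$.

The resulting tree $t$, with its yield $w$, is a *sample*. Let $n$ be the maximal length of $w$. Then $n=2^{O(k)}$. A random sample is obtained by choosing the numbers $j_i$, and then all the bits, uniformly and independently. The positions of the windows depend only on the vector $\vec j$.

### A.2 Checked windows

Let $\omega$ be a term that has a word as an instance. Its instances among words are described by a condition on the length, together with conditions of two forms:

- a given position holds a given terminal;
- two given positions hold equal terminals.

Let $J$ be an interval of $\lambda$ positions. We say that $\omega$ *ignores* the left window $J$ if, in every instance of $\omega$ having $x_0$ or $x_1$ at $J$, exchanging these two words gives an instance again. Otherwise $\omega$ *checks* $J$. Right windows are treated in the same way. The notion depends only on $\omega$, the interval and the side.

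**Lemma A.2.** *Fix $\vec j$ and $\varphi$. If $\omega$ checks $K$ filler windows, then the probability over the filler bits that $w$ is an instance of $\omega$ is at most $2^{-K/2}$.*

*Proof.* If $\omega$ checks $J$, then the exchange violates one of the conditions describing $\omega$. If this condition concerns only positions in $J$, it fixes the bit of $J$. Otherwise it equates a position outside $J$ with a position of $J$ at which the two possible words differ. In both cases, in instances of $\omega$, the bit of $J$ is a function of at most one other bit.

Draw an arrow from each of the $K$ bits to the bit on which it depends, if any. The cycles of this graph are disjoint and have length at least two. Set aside one bit of each cycle. At least $K/2$ of the $K$ bits remain, and they are determined by all the other bits of the sample. ∎

### A.3 Stopping nodes

For a sample $s$, let $v^+(s)$ be the first node $v$ on its branch such that the path from the root to some slot occurs in $\tau_v$. It exists by Lemma 4.2, and it is not the root. Let $slot(s)$ be the leftmost such slot, and let $v(s)$ be the parent of $v^+(s)$.

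Call $s$ *regular* if, for no filler, the left yield of its chain has a second, disjoint occurrence in $w$. Let $V_\varphi$ be the set of nodes $v(s)$ for the regular samples $s$ with frame bits $\varphi$.

**Lemma A.3.** $|V_\varphi|\le C$.

*Proof.* Let $s$ be regular with frame bits $\varphi$. Every slot lies below a variable of $\tau_{v(s)}$. Such a variable stands for a term containing a filler, so by regularity it occurs only once in $\tau_{v(s)}$. The rest of $\tau_{v(s)}$ is matched within the frame.

Hence the tree of every sample with frame bits $\varphi$ is an instance of $\tau_{v(s)}$. Apply Lemma 4.1(1), and then Lemma A.1 for printing queries. ∎

Call a sample $s$ *good* if

- **(G1)** it is regular;
- **(G2)** for each frame chain above $slot(s)$, the term $\omega_{v(s)}$ checks at least $K$ of its left windows and at least $K$ of its right windows;
- **(G3)** $\omega_{v(s)}$ checks fewer than $K$ filler windows of $s$.

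### A.4 Almost all samples are good

*Condition (G1).* Fix $\vec j$, a filler, and a position for the second occurrence. The left yield of the filler's chain displays at least $\Lambda$ bits, and they are independent of the letters outside it. So (G1) fails with probability at most $2^kn2^{-\Lambda}$. This tends to $0$, since $\Lambda\ge2^k$.

*Condition (G3).* Fix $\vec j$ and $\varphi$. Suppose $s$ is regular and violates (G3). Then $w$ is an instance of $\omega_v$ for some $v\in V_\varphi$ such that $\omega_v$ checks at least $K$ filler windows. By Lemmas A.2 and A.3, this has probability at most $C2^{-K/2}\le2^{-k^2}$.

*Condition (G2).* Fix a frame chain $Z$ and a side. Fix also $\vec j$ and all the bits except the $L$ bits displayed on that side of $Z$. For $\mu\in\{0,1\}^L$, let $s_\mu$ be the resulting sample.

Call $\mu$ *bad* if $Z$ is above $slot(s_\mu)$ and $\omega_{v(s_\mu)}$ checks fewer than $K$ of these $L$ windows. Group the bad vectors by the set of checked windows and the bits displayed in them. There are at most $(2L+1)^K$ groups.

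Let $\mu,\mu'$ be in the same group. The sentence of $s_{\mu'}$ is obtained from that of $s_\mu$ by exchanges in windows that $\omega_{v(s_\mu)}$ ignores. So it is an instance of $\omega_{v(s_\mu)}$. By Lemma A.1 for parsing queries, a group gives at most $C$ distinct nodes $v(s_\mu)$. It therefore gives at most $|P|\,C$ distinct nodes $v^+(s_\mu)$.

Suppose $v^+(s_\mu)=v^+(s_{\mu'})$ for bad $\mu,\mu'$. Then the path to $slot(s_\mu)$ in the tree of $s_\mu$ also occurs in the tree of $s_{\mu'}$. This path runs through all of $Z$, so Lemma 3.6(c) gives $\mu=\mu'$.

Hence a group has at most $|P|\,C$ members. Summing over the chains and the two sides, (G2) fails with probability at most

$$2^{k+1}\,|P|\,C\,(2L+1)^K\,2^{-L}\ =\ 2^{O(k^3)-2^k}.$$

So for large $k$, a random sample is good with probability at least $1/2$.

### A.5 Few samples are good

**Lemma A.4.** *Let $s,s'$ be good samples with the same frame bits, with $v(s)=v(s')$ and $slot(s)=slot(s')$. Let $Z$ be a frame chain above this slot. Then the sum of the numbers $j_i$ over the slots below $Z$ is the same in $s$ and $s'$.*

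*Proof.* Let $\alpha$ and $\alpha'$ be the positions at which the left yield of $Z$ begins in the two sentences. Suppose they differ, say $\alpha<\alpha'$. The difference comes only from the lengths of fillers. So it is a multiple of $\Delta$, hence of $\lambda$, and

$$\Delta\ \le\ \alpha'-\alpha\ \le\ \Delta(\lambda+\rho)2^km\ =\ \Lambda-\Delta .$$

In $s$, the left windows of the leftmost filler below $Z$ begin at a position $\alpha+\delta$. The text in between consists of left yields of frame chains and of texts before the first hole of $D$. So $\delta\le\Delta$, and $\lambda$ divides $\delta$. The filler has at least $\Lambda$ left windows.

In $s'$, the left windows of $Z$ begin at $\alpha'$ and occupy at most $\Delta$ positions. They thus lie within $[\alpha+\Delta,\ \alpha+\Lambda)$, and they are aligned with the windows of that filler. So each of them is a left window of a filler of $s$.

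By (G2) for $s'$, the term $\omega_{v(s)}$ checks at least $K$ of them. This contradicts (G3) for $s$. Hence $\alpha=\alpha'$.

The mirror argument uses right windows and the rightmost filler below $Z$. It shows that the right yield of $Z$ ends at the same position in both sentences. So the subtree rooted at the top of $Z$ has a yield of the same length in both samples. This length is a constant plus $\Delta(\lambda+\rho)$ times the sum in question. ∎

Fix $\varphi$, a node $v\in V_\varphi$ and a slot. The sets of slots below the $k$ frame chains above this slot are strictly nested. By Lemma A.4, the good samples with these frame bits, this stopping node and this slot have prescribed sums of the $j_i$ over all $k$ sets.

Each set contains a slot outside the smaller ones. So a random $\vec j$ has the prescribed sums with probability at most $m^{-k}$.

By Lemma A.3, for every $\varphi$ the probability that a sample is good is therefore at most

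$$C\cdot2^k\cdot m^{-k}\ =\ C\,2^{-k^2}\ <\ 1/2 .$$

This contradicts Section A.4 and proves the theorem. ∎

## References

Apt, K. R. 1997. *From Logic Programming to Prolog.* Prentice Hall.

Clark, K. L. 1979. Predicate logic as computational formalism. Tech. Rep. 79/59, Imperial College, London.

Dantsin, E., Eiter, T., Gottlob, G., and Voronkov, A. 2001. Complexity and expressive power of logic programming. *ACM Comput. Surv.* 33(3).

Drabent, W. 2016. Correctness and completeness of logic programs. *ACM Trans. Comput. Log.* 17(3). arXiv:1412.8739.

Drabent, W. 2018. Logic + control: On program construction and verification. *Theory Pract. Log. Program.* 18(1). arXiv:1110.4978.

Dymetman, M. 1991. Inherently reversible grammars, logic programming and computability. In *Reversible Grammar in Natural Language Processing.* ACL Anthology W91-0104.

Dymetman, M. and Isabelle, P. 1988. Reversible logic grammars for machine translation. In *Proc. TMI.*

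Earley, J. 1970. An efficient context-free parsing algorithm. *Commun. ACM* 13(2).

Frost, R. A. and Hafiz, R. 2006. A new top-down parsing algorithm to accommodate ambiguity and left recursion in polynomial time. *SIGPLAN Notices* 41(5).

Gabbrielli, M., Levi, G., and Meo, M. C. 1996. Resultants semantics for Prolog. *J. Log. Comput.* 6(4).

Kiselyov, O., Byrd, W. E., Friedman, D. P., and Shan, C. 2008. Pure, declarative, and constructive arithmetic relations. In *Proc. FLOPS.*

Kowalski, R. A. 1979. Algorithm = logic + control. *Commun. ACM* 22(7).

Miltersen, P. B., Vinodchandran, N. V., and Watanabe, O. 1999. Super-polynomial versus half-exponential circuit size in the exponential hierarchy. In *Proc. COCOON.*

Paterson, M. S. and Hewitt, C. E. 1970. Comparative schematology. In *Record of the Project MAC Conference on Concurrent Systems and Parallel Computation.*

Pereira, F. C. N. and Warren, D. H. D. 1980. Definite clause grammars for language analysis. *Artif. Intell.* 13(3).

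Pippenger, N. 1997. Pure versus impure Lisp. *ACM Trans. Program. Lang. Syst.* 19(2).

Rivest, R. L. 1976. Partial-match retrieval algorithms. *SIAM J. Comput.* 5(1).

Rozplokhas, D. and Boulytchev, D. 2022. Scheduling complexity of interleaving search. In *Proc. FLOPS.* arXiv:2202.08511.

Shieber, S. M. 1988. A uniform architecture for parsing and generation. In *Proc. COLING.*

Tärnlund, S.-Å. 1977. Horn clause computability. *BIT* 17.

Weber, A. and Seidl, H. 1991. On the degree of ambiguity of finite automata. *Theor. Comput. Sci.* 88(2).

Wich, K. 2000. Exponential ambiguity of context-free grammars. In *Proc. Developments in Language Theory 1999.* World Scientific.
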